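# Deconvolution from rounded observations: the error variance and the Nyquist limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X_i=Y_i+\sigma_nZ_i$, $i=1,\dots,n$, where the $Y_i$ have an unknown density $f$ in a Sobolev ball on $[-1,1]$ and the $Z_i$ are independent standard normal errors. Suppose also that each $X_i$ is recorded only to the nearest multiple of $\delta_n$. We find the minimax mean integrated square error, with its exact constant, in two regimes determined by $\tau_n=\sigma_n\sqrt{\log n}$. If $\tau_n\to0$, no estimator gets past the Nyquist frequency $\pi/\delta_n$. If $\tau_n\to\infty$, the error carries information about $f$ past this frequency, and we identify the frequency that takes its place. For fixed $\sigma$ and $\delta$ it is asymptotic to $\sqrt{2\log n}/(\sigma\sinh(\delta/2\sigma^2))$. On a fixed grid and with vanishing error variance, $f$ can be estimated uniformly consistently if and only if $\liminf\sigma_n^2\log\log n\ge\delta$.

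## 1 Introduction

In the deconvolution problem with normal errors one wants to estimate the density $f$ of i.i.d. variables $Y_1,\dots,Y_n$ from the sums $X_i=Y_i+\sigma_nZ_i$. Here the $Z_i$ are i.i.d. standard normal and independent of the $Y_i$. Write $\phi_f(t)=\int e^{ity}f(y)\,dy$. The kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990), with kernel $w$ and bandwidth $h_n$, is

$$f_{nh_n}(x)=\frac1{2\pi}\int e^{-itx}\phi_w(h_nt)\,\phi_{emp}(t)\,e^{\sigma_n^2t^2/2}\,dt,\tag{1}$$

where $\phi_{emp}$ is the empirical characteristic function. For fixed $\sigma$ its rate of convergence is logarithmic, see Fan (1991). Fan (1992) and Delaigle (2008) therefore studied the model with $\sigma_n\to0$.

Van Es and Gugushvili (2008) proved that (1) is asymptotically normal in this model. It behaves like a direct kernel estimator when $\sigma_n/h_n$ has a finite limit, and like a deconvolution estimator with fixed $\sigma$ when $\sigma_n^2/h_n\to\infty$. At the bandwidth $h_n=\sigma_n/\sqrt{\log n}$ the second condition reads

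$$\tau_n:=\sigma_n\sqrt{\log n}\to\infty.$$

The simulations in that paper were computed from binned observations. Binning brings in a further small length, the bin width $\delta_n$, and we ask how it interacts with $\sigma_n$. How coarsely may the observations be rounded without loss, and what can be learned about $f$ when they are rounded more coarsely than that?

Let $X_i^\delta$ be the multiple of $\delta_n$ nearest to $X_i$. By Poisson summation,

$$\mathrm E\,e^{itX_1^\delta}=\sum_{m\in\mathbb Z}\phi_f(t_m)\kappa(t_m),\qquad t_m=t+\frac{2\pi m}{\delta_n},\qquad \kappa(t)=e^{-\sigma_n^2t^2/2}\,\frac{\sin(\delta_nt/2)}{\delta_nt/2}.\tag{2}$$

Thus frequencies above the Nyquist frequency $\pi/\delta_n$ are confounded with those below it. The natural binned version of (1), with the sinc kernel and $1/h_n\le\pi/\delta_n$, is

$$f^\delta_{nh_n}(x)=\frac1{2\pi n}\sum_{j=1}^n\int_{-1/h_n}^{1/h_n}\frac{e^{it(X_j^\delta-x)}}{\kappa(t)}\,dt.\tag{3}$$

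Formula (2) suggests that $\pi/\delta_n$ is a limit for every estimator. For densities with a given compact support we show that this is correct when $\tau_n\to0$ and can fail by an unbounded factor when $\tau_n\to\infty$. In the second case the error scatters observations into bins far outside the support, and the counts in these bins reveal the fine structure of $f$. So the condition of van Es and Gugushvili also marks the point at which the error starts to help.

Binning of error-free data was studied by Hall (1982), Scott and Sheather (1985), Hall and Wand (1996) and Meister (2007b). For unrounded data, exact constants in supersmooth deconvolution were found by Efromovich (1997) and Butucea and Tsybakov (2008), and Meister (2007a) showed that a compact support improves the rate. For fixed $\sigma$ and $\delta$ our model is a mixture of discrete distributions. Roueff and Rydén (2005) relate the risk in such mixtures to a problem of approximation. That noise can help a quantiser is familiar as dithering, see Gray and Stockham (1993). We know of no earlier determination of the minimax risk when normal errors and rounding are both present.

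The proofs borrow several ideas. Lemma 1 is an optimal recovery argument, cf. Donoho (1994), and Lemma 2 is Assouad's method. Platte and Driscoll (2005) treat equally spaced Gaussians as weighted polynomials, and Gröchenig, Romero and Stöckler (2018) exploit their periodicity in the imaginary direction. Absorbing a weight into an analytic function goes back to Szegő (1939). The main new tool is the Wirtinger-type inequality of Lemma 4, with the explicit weight supplied by Lemma 3.

Section 2 states the results, Section 3 works out some examples, and Section 4 contains the proofs.

## 2 Results

Fix an integer $\beta\ge1$ and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Let $\mathcal F$ be the class of densities in the Sobolev space $H^\beta(\mathbb R)$ that vanish outside $[-1,1]$ and satisfy $\|f^{(\beta)}\|^2\le Q$. We call a real function $\eta\in H^\beta(\mathbb R)$ a *perturbation* if it vanishes outside $[-1,1]$ and has integral zero.

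Let $f_*$ be the density proportional to $(1-y^2)_+^\beta$. Since $f_*^{(2\beta)}$ is constant on $(-1,1)$, integration by parts gives, for every perturbation $\eta$,

$$\|(f_*+\eta)^{(\beta)}\|^2=Q_0+\|\eta^{(\beta)}\|^2,\qquad Q_0:=\|f_*^{(\beta)}\|^2.\tag{4}$$

We assume that $Q_1:=Q-Q_0>0$, since otherwise $\mathcal F$ has at most one element. The minimax risk is

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|^2,$$

where $\hat f$ ranges over all estimators based on $X_1^\delta,\dots,X_n^\delta$.

Throughout, $\sigma_n$ and $\delta_n$ are known and positive, $\delta_n=O(1)$ and $\sigma_n^2=O(\log n)$. In particular, the error variance may vanish or stay fixed. Put

$$L_n=\log(n\sigma_n^{2\beta+1}),\qquad T_n^0=\min\Big(\frac\pi{\delta_n},\frac{\sqrt{L_n}}{\sigma_n}\Big).\tag{5}$$

### 2.1 The case of bounded $\tau_n$

**Assumption A.**

(i) $\delta_n\to0$ and $n\sigma_n^{2\beta+1}\to\infty$.

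(ii) $\tau_n=O(1)$.

The second part of (i) says that the error is large compared with the optimal bandwidth for direct observations.

**Theorem 1.** *Under Assumption A, $R_n\asymp(T_n^0)^{-2\beta}$. If $\tau_n\to0$, then*

$$R_n\sim Q_1\,(T_n^0)^{-2\beta}.$$

*If moreover $\delta_n=o(\sigma_n)$, this risk is attained by the estimator (3) with $1/h_n=(1-\epsilon_n)T_n^0$, where $\epsilon_n\downarrow0$ sufficiently slowly.*

In this case the error and the rounding act separately. Each imposes its own cut-off frequency, and the smaller one decides.

### 2.2 The case $\tau_n\to\infty$

Let $K_n$ be the positive root of

$$K\log\tau_n^2+\frac{K^2\delta_n^2}{8\sigma_n^2}=\log n,\tag{6}$$

and put

$$a_n=\frac{\delta_n}{2\sigma_n^2},\qquad T_n=T_n^0+K_n\,\frac{a_n}{\sinh a_n}.\tag{7}$$

**Assumption B.**

(i) $\tau_n\to\infty$.

(ii) $a_n=o(T_n)$.

Given (i), condition (ii) holds whenever $\delta_n=o(\sigma_n)$ or $\sigma_n$ is bounded away from zero, see (9) below.

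**Theorem 2.** *Under Assumption B,*

$$R_n\sim Q_1\,T_n^{-2\beta}.$$

*The upper bound $\limsup T_n^{2\beta}R_n\le Q_1$ needs only Assumption B (i).*

One may think of $K_n$ as the number of bins that can be put to use. The second term in (6) ensures that the outermost of them still receive observations, and the first is the cost of inverting the convolution. These bins resolve $f$ best near $\pm1$ and worst at the origin, which accounts for the factor $a_n/\sinh a_n$. The risk is attained by a penalised least squares fit to the empirical distribution function at the bin edges.

### 2.3 The case of a fixed grid

Without measurement error, data rounded to a fixed grid do not determine $f$. The next theorem says how much error is needed.

**Theorem 3.** *Let $\delta_n=\delta$ be fixed. Then $R_n\to0$ if and only if*

$$\liminf_{n\to\infty}\sigma_n^2\log\log n\ge\delta.$$

We do not determine the exact constant when $\tau_n$ has a finite positive limit, or the exact rate when Assumption B (ii) fails.

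## 3 Examples

We first note that the theorems also give the minimax risk $R_n^0$ for unrounded data. Spreading $X_i^\delta$ uniformly over its bin produces a density within $O(\delta_n/\sigma_n)$ in $L^1$ of the density of $X_i$. The loss may be taken bounded, so for $\delta_n=\sigma_ne^{-n}$ we have $R_n-R_n^0=O(ne^{-n})$.

Our first example is the critical bin width. In the setting of Theorem 1 with $\tau_n\to0$, we have $R_n\sim R_n^0$ if and only if $\limsup\delta_n\sqrt{L_n}/\sigma_n\le\pi$. If instead $\tau_n\to\infty$, then $R_n^0\sim Q_1(\log\tau_n^2/\log n)^{2\beta}$, and

$$\frac{\delta_n\sqrt{\log n}}{\sigma_n\log\tau_n}\to x<\infty\quad\text{implies}\quad\frac{R_n}{R_n^0}\to\Big(\frac{1+\sqrt{1+x^2/8}}2\Big)^{2\beta}.$$

Dividing $\delta_n$ by an odd integer cannot increase the risk. Hence in this case rounding is asymptotically free if and only if $\delta_n=o(\sigma_n\log\tau_n/\sqrt{\log n})$. In both cases the bins must be much narrower than the standard deviation of the error.

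In the second example $\sigma$ and $\delta$ are both fixed. Then $K_n\sim\sigma\sqrt{8\log n}/\delta$, and

$$R_n\sim Q_1\Big(\frac{\sigma^2\sinh^2(\delta/2\sigma^2)}{2\log n}\Big)^\beta.$$

The right-hand side is a *decreasing* function of $\sigma$. If we keep $\delta$ fixed and take $\sigma_n^2=\log n$, the rate itself improves, and $R_n\sim Q_1(2\log\log n/\log n)^{2\beta}$.

In the last example both terms of (7) matter. Take $\sigma_n^2=(\log n)^{-1/2}$ and choose $\delta_n$ so that $\tau_na_n/\sinh a_n\to c\in(0,\infty)$. Then $\delta_n=o(\sigma_n)$ and $\delta_nT_n\to\pi+\sqrt8\,c$. Thus the Nyquist frequency can be exceeded by any prescribed factor.

These statements involve iterated logarithms, and we make no claim about their accuracy at moderate sample sizes.

## 4 Proofs

We mostly drop the index $n$. Constants $C$ do not depend on $n$, and inequalities are meant for large $n$. Let $k_\sigma$ be the $N(0,\sigma^2)$ density and $g_\eta=\eta*k_\sigma$. Let $p_l(\eta)$ be the integral of $g_\eta$ over the bin with centre $l\delta$, and put

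$$\chi^2(\eta)=\sum_l\frac{p_l(\eta)^2}{p_l(f_*)}.$$

By the Cauchy–Schwarz inequality, each term is at most the integral of $g_\eta^2/g_{f_*}$ over its bin. If $|\eta|\le f_*$ and $p_l(\eta)=0$ for a set of bins that covers $[-1-2\tau,1+2\tau]$, then

$$\chi^2(\eta)\le P(\sigma|Z_1|>2\tau)\le n^{-2}.\tag{8}$$

We need two general lemmas.

**Lemma 1.** *Let $\mathcal L$ be a bounded linear map from $L^2[-1,1]$ to a Hilbert space, and let $\hat{\mathcal L}$ be a statistic with $\mathrm E\|\hat{\mathcal L}-\mathcal Lf\|^2\le v$ for all $f\in\mathcal F$. Suppose that*

$$\|\eta\|\le S^{-\beta}\|\eta^{(\beta)}\|+\|\mathcal L\eta\|$$

*for all perturbations $\eta$. Then $\sqrt{R_n}\le S^{-\beta}\sqrt{Q_1}+\sqrt v$.*

*Proof.* Let $\hat f$ minimise the quadratic functional $J(f)=\|f^{(\beta)}\|^2+\lambda\|\hat{\mathcal L}-\mathcal Lf\|^2$ over the closed convex set $\mathcal F$, and put $\eta=f-\hat f$. By the first-order condition and (4),

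$$\|\eta^{(\beta)}\|^2+\lambda\|\mathcal L\eta\|^2\le J(f)-J(\hat f)\le Q_1+\lambda\|\hat{\mathcal L}-\mathcal Lf\|^2.$$

The Cauchy–Schwarz inequality gives $\mathrm E\|\eta\|^2\le(S^{-2\beta}+\lambda^{-1})(Q_1+\lambda v)$. Take $\lambda=S^\beta\sqrt{Q_1/v}$. ∎

**Lemma 2.** *Let $\eta=\eta_1+\dots+\eta_d$ be a sum of perturbations whose supports do not overlap, where $d$ and the $\eta_i$ may depend on $n$. Suppose that*

$$\limsup\|\eta^{(\beta)}\|\le1,\qquad|\eta|\le\frac{f_*}{2+2\sqrt{Q_1}},\qquad n\max_i\chi^2(\eta_i)\to0.$$

*Then $R_n\ge(Q_1-o(1))\|\eta\|^2$. The same holds for $R_n^0$ if $\chi^2(\eta_i)$ is replaced by $\int g_{\eta_i}^2/g_{f_*}$.*

*Proof.* Fix $0<c<\sqrt{Q_1}$. The $2^d$ functions $f_*+c\sum\pm\eta_i$ are at least $f_*/2$ and, by (4), belong to $\mathcal F$.

Take two of them that differ only in the $i$th sign. The corresponding laws of one observation have $\chi^2$-divergence at most $8c^2\chi^2(\eta_i)$. So the laws of the samples are at total variation distance $o(1)$, uniformly over such pairs. On the support of $\eta_i$, the squared $L^2$ distances from any estimate to these two functions add up to at least $2c^2\|\eta_i\|^2$. Averaging over the signs and summing over $i$ gives $R_n\ge(1-o(1))c^2\|\eta\|^2$. The proof for $R_n^0$ is the same. ∎

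*Proof of Theorem 1.* We begin with the upper bound. Fix $\epsilon\in(0,1)$, and put $S=(1-\epsilon)T^0$ and $\nu=\pi/\delta$. Define

$$\mathcal Lf(t)=\frac2{\kappa(t)}\sum_lp_l(f)e^{itl\delta}$$

as an element of $L^2([-S,S],dt/2\pi)$, and let $\hat{\mathcal L}$ be its empirical version. Since $\kappa(t)\ge(2/\pi)e^{-\sigma^2t^2/2}$ for $|t|\le\nu$, we may take $v=\pi Se^{\sigma^2S^2}/n$. Then

$$S^{2\beta}v\le\pi L^{\beta+1/2}e^{-\epsilon L}\to0.$$

Let $\eta$ be a perturbation and $|t|<S$. Put $c_m=\phi_\eta(t_m)$ and $r_m=\kappa(t_m)/\kappa(t)$, so that $r_0=1$ and $|r_m|\le1$. By (2), $\mathcal L\eta(t)=2\sum r_mc_m$. The series $\sum_m(t_m^2-\nu^2)^{-1}$ telescopes to zero, because $t_m+\nu=t_{m+1}-\nu$. Hence

$$\sum_{m\ne0}\frac1{t_m^2-S^2}\le\sum_{m\ne0}\frac1{t_m^2-\nu^2}=\frac1{\nu^2-t^2}\le\frac1{S^2-t^2}.$$

If $\sum r_mc_m=0$, the Cauchy–Schwarz inequality now gives

$$(S^2-t^2)|c_0|^2\le\sum_{m\ne0}(t_m^2-S^2)|c_m|^2,$$

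and Jensen's inequality gives $S^{2\beta}\sum|c_m|^2\le\sum t_m^{2\beta}|c_m|^2$. In general we apply this with $c_0$ replaced by $c_0-\sum r_mc_m$, and obtain

$$\Big(\sum|c_m|^2\Big)^{1/2}\le S^{-\beta}\Big(\sum t_m^{2\beta}|c_m|^2\Big)^{1/2}+|\mathcal L\eta(t)|.$$

For $S\le|t|\le\nu$ this holds without the last term. Taking $L^2$ norms in $t$ verifies the hypothesis of Lemma 1. Since $\epsilon$ is arbitrary, $\limsup(T^0)^{2\beta}R_n\le Q_1$.

Next consider (3) with $1/h=S$. Its integrated variance is at most $v$. By (4), the part of $f$ with frequencies outside $[-S,S]$ has norm at most $S^{-\beta}(\sqrt{Q_1}+o(1))$. For $|t|\le S$ and $m\ne0$ we have $r_m^2\le(t/t_m)^2e^{-4\epsilon\sigma^2\nu^2}$. So the terms with $m\neq0$ in (2) contribute at most $Ce^{-4\epsilon\sigma^2\nu^2}\nu^{-2\beta}$ to the squared bias. This is $o(S^{-2\beta})$ if $\delta=o(\sigma)$. Letting $\epsilon\downarrow0$ slowly gives the required bound for (3).

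We now prove two lower bounds. The first comes from rounding. At most $K=\lceil2(1+2\tau)/\delta\rceil+2$ bins meet $[-1-2\tau,1+2\tau]$. Fix $u\in(0,1)$. Consider the real trigonometric polynomials of period $2u$ and degree at most $N=\lceil(K+\beta+1)/2\rceil$, set equal to zero outside $[-u,u]$. They form a space of dimension $2N+1$. Being a perturbation imposes $\beta+1$ linear conditions, so the space contains a perturbation $\eta\ne0$ with $p_l(\eta)=0$ for all these bins.

Normalise it by $\|\eta\|=(\pi N/u)^{-\beta}$. Then $\|\eta^{(\beta)}\|\le1$ and $\sup|\eta|\le CN^{1/2-\beta}\to0$. Lemma 2 and (8) give, on letting $u\uparrow1$,

$$R_n\ge(Q_1-o(1))\big((1+2\tau)\pi/\delta\big)^{-2\beta}.$$

The second lower bound comes from the error, and holds for $R_n^0\le R_n$. Fix $\epsilon\in(0,1]$ and suppose that $\tau\le\epsilon/25$. Put

$$S=(1+2\epsilon)\sqrt L/\sigma,\qquad \ell=25\sigma\sqrt L/\epsilon\le1,\qquad N=\lceil L\rceil.$$

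Let $\psi_0$ be a fixed smooth function that is supported in $[-3/8,3/8]$ and equals one on $[-1/4,1/4]$. Let $\psi$ be its convolution with $N$ uniform densities on $[-1/(8N),1/(8N)]$. Each derivative of $\psi$ is bounded uniformly in $n$, and $|\phi_\psi(t)|\le e^{-L}|\phi_{\psi_0}(t)|$ for $|t|\ge25L$.

Place $d=\lfloor1/\ell\rfloor$ non-overlapping intervals of length $\ell$, with centres $y_i$, in $[-1/2,1/2]$. Let $\eta_i$ be the multiple of the derivative of $\psi((y-y_i)/\ell)\sin Sy$ with $\|\eta_i\|^2=S^{-2\beta}/d$. Since $S\ell\to\infty$, their sum $\eta$ satisfies $\|\eta^{(\beta)}\|\to1$ and $\sup|\eta|\to0$. Splitting the frequencies at $(1+\epsilon)\sqrt L/\sigma$, and using $n\|\eta_i\|^2\le Ce^L$, we get

$$n\|g_{\eta_i}\|^2\le Cn\|\eta_i\|^2\big(e^{-(1+\epsilon)L}+e^{-2L}\big)\to0.$$

On $[-3/4,3/4]$ the function $g_{f_*}$ is bounded below. Outside this interval $g_{\eta_i}^2/g_{f_*}\le|g_{\eta_i}|$, which has integral at most $e^{-1/(32\sigma^2)}=o(1/n)$ there. Lemma 2 gives $R_n^0\ge(Q_1-o(1))S^{-2\beta}$.

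If $\tau\to0$, then $\epsilon$ is arbitrary, and the two lower bounds together match the upper bound. If $\tau$ is only bounded, take $\epsilon=1$ and replace $\sigma$ by a small constant multiple of itself, which cannot increase $R_n^0$. The bounds then match up to a constant. ∎

From here until the end of the proof of Theorem 2 we assume that $\tau\to\infty$. Put

$$\omega=\frac a{\sinh a},\qquad b=\frac\pi\delta1_{\{a>1\}},\qquad M=\frac{C_0}{\max(\delta,\sigma^2)},$$

where $C_0$ is the absolute constant of Lemma 3. Solving (6) gives

$$K_n=\frac{\log n}{\log\tau+\sqrt{(\log\tau)^2+a^2\tau^2/2}}.$$

If $a>1$, then $K_n\sim\sqrt8\,\tau/\delta$ and $T^0=\pi/\delta$. If $a\le1$, then $K_n\ge\tau^{-1}\log n$ and $T^0/K_n=O(\tau^{-1}\log\tau)$. In both cases $K_n\asymp\min(\log n/\log\tau,\tau/\delta)$. Therefore

$$K_n\to\infty,\qquad M=o(K_n),\qquad K_n+K_na+\sigma^{-2}=o(\log n),\qquad T_n\sim b+K_n\omega.\tag{9}$$

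We use the notation

$$W(y)=e^{-y^2/2\sigma^2},\qquad s(z)=\frac{\sinh az}{\sinh a},\qquad\theta(z)=\arcsin s(z).$$

The function $\theta$ maps $[-1,1]$ onto $[-\pi/2,\pi/2]$, and $\theta'(y)\ge\omega\cosh ay$. It is analytic in

$$D=\{z:|\mathrm{Re}\,z|<2,\ |\mathrm{Im}\,z|<\min(1,1/a)\}\setminus\{y\in\mathbb R:|y|\ge1\}.$$

As a function of $\theta$, $y^2$ extends to an even, $\pi$-periodic, real-analytic function. Hence there is a function $E$, analytic on the closed unit disc and with real Taylor coefficients, such that $\mathrm{Re}\,E(e^{2i\theta(y)})=\log W(y)$. Put

$$\Gamma(y)=\mathrm{Im}\,E(e^{2i\theta(y)}).$$

The next lemma shows that this phase is the source of the term $\pi/\delta$ in (7).

**Lemma 3.** *The function $\Gamma$ extends analytically to $D$. For a suitable absolute constant $C_0$,*

$$|\mathrm{Im}\,\Gamma(z)-b\,\mathrm{Im}\,z|\le M\,|\mathrm{Im}\,\theta(z)|,\qquad z\in D.$$

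*In particular, $|\Gamma'-b|\le M\theta'$ on $(-1,1)$.*

*Proof.* For $z=y+iv\in\mathbb C$ let $\xi$ be a root of $\xi+\xi^{-1}=2-4s(z)^2$ with $|\xi|\le1$. Put

$$u(z)=\mathrm{Re}\,E(\xi),\qquad V(z)=-\tfrac12\log|\xi|.$$

These functions are well defined and continuous, have period $i\pi/a$, and are harmonic off the slits $[-1,1]+i\pi\mathbb Z/a$. On the slits, $V=0$ and $u=-y^2/2\sigma^2$. Everywhere, $-1/(2\sigma^2)\le u\le0$ and $\cosh V\ge|s|$.

In the upper half of $D$ we have $\xi=e^{2i\theta}$ and $V=\mathrm{Im}\,\theta$. There we set $\Gamma(z)=-i(E(\xi)+z^2/2\sigma^2)$. This function has the real boundary values $\Gamma(y)$ on $(-1,1)$, so it extends to $D$ by reflection. It suffices to treat $v>0$, where

$$\mathrm{Im}\,\Gamma=-u-\frac{y^2-v^2}{2\sigma^2}.$$

Let $a\le1$. The right-hand side is harmonic in the rectangle $|y|\le2$, $|v|\le1$ with the slit removed. It vanishes on the slit and is at most $3/\sigma^2$ in modulus. On the boundary of the rectangle $V$ exceeds a positive absolute constant, by compactness in $a\in[0,1]$, with $s(z)=z$ at $a=0$. The maximum principle gives the claim.

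Let $a>1$. Define

$$u_0(z)=-\frac{y^2+v(\pi/a-v)}{2\sigma^2},\qquad0\le v\le\pi/a,$$

and extend it with period $i\pi/a$. Since $2a\sigma^2=\delta$, we have $\mathrm{Im}\,\Gamma-bv=u_0-u$. Near $v=0$ the function $u_0$ equals a harmonic function minus $b|v|$, so $u_0$ is superharmonic.

Thus $u-u_0$ is subharmonic off the slits and vanishes on them. On $|y|=2$ it is at most $4/\sigma^2$, while $V\ge a$ there because $|s|\ge2\cosh a$. The maximum principle on the cylinder $\mathbb C/(i\pi\mathbb Z/a)$ gives $u-u_0\le8V/\delta$ for $|y|\le2$.

On the other hand, $u-u_0\ge0$ for $|y|\ge1$. This function is harmonic in the rectangle $|y|<1$, $0<v<\pi/a$, and vanishes on its horizontal sides. So it is nonnegative there too. ∎

The bin edges are the points $x_j=j\delta/2$ with $j$ odd. For a function $H$ on $[-1,1]$ we have

$$(H*k_\sigma)(x_j)=k_\sigma(x_j)\,m_j(H),\qquad m_j(H):=\int_{-1}^1H(y)W(y)e^{jay}\,dy.\tag{10}$$

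For odd $K$ write $|m(H)|_K=\max\{|m_j(H)|:j\text{ odd},\ |j|\le K\}$.

**Lemma 4.** *Let $K\ge M$ be odd and let $\rho=b+(K+2-M)\theta'$. For every real $H\in H_0^1(-1,1)$,*

$$\Big(\int\rho H^2\Big)^{1/2}\le\Big(\int\frac{H'^2}{\rho}\Big)^{1/2}+\gamma\,|m(H)|_K,\qquad\gamma=\max(1,1/a)^K\,e^{C(K+a+\sigma^{-2})}.$$

*Proof.* Put $\tilde\rho=\rho/\theta'$, so that $2\le\tilde\rho\le b/\omega+K+2$. In the variable $\theta$ the two integrals are $\int\tilde\rho H^2d\theta$ and $\int(dH/d\theta)^2\tilde\rho^{-1}d\theta$. We prove the lemma for the larger class of $H$ that belong to $H_0^1(-\pi/2,\pi/2)$ as functions of $\theta$.

Suppose first that $|m(H)|_K=0$. Since $\rho$ is even, we may treat the even and odd parts of $H$ separately. Write $\xi=e^{2i\theta}$, and note that $\cos\theta\,d\theta=\omega\cosh ay\,dy$.

Let $H$ be even and put $U=HW$. The functions $\cosh(jay)/\cosh ay$ with odd $j\le K$ span the even polynomials in $s$ of degree less than $K$. So the hypothesis says that $U$ is orthogonal in $L^2(d\theta)$ to $\cos j\theta$ for odd $j\le K$. Its expansion in these Dirichlet eigenfunctions therefore has the form $U=\mathrm{Re}\,(e^{i(K+2)\theta}A(\xi))$, where $A(\xi)=\sum_{k\ge0}A_k\xi^k$ and $\sum k^2|A_k|^2<\infty$. Hence

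$$H=\mathrm{Re}\,F,\qquad F=e^{i\Psi}B(\xi),\tag{11}$$

with $\Psi=(K+2)\theta+\Gamma$ and $B=Ae^{-E}$. By Lemma 3, $\Psi'\ge\rho$.

Let $H$ be odd and put $U=HW/\cosh ay$. The functions $\sinh jay$ with odd $j\le K$ span the odd polynomials in $s$ of degree at most $K$. So $U$ is orthogonal to $\sin2k\theta$ for $2k\le K+1$, and $U=\mathrm{Re}\,(e^{i(K+3)\theta}A(\xi))$ with $A$ as before. With $r=\tanh^2(a/2)$ we have $\cosh ay=|1-r\xi|/(1-r)$. Thus (11) holds with

$$\Psi=(K+3)\theta+\Gamma-\arg(1-r\xi),\qquad B=Ae^{-E}\,\frac{1-r\xi}{1-r}.$$

The derivative of $\arg(1-r\xi)$ with respect to $\theta$ is $1-\mathrm{Re}\frac{1+r\xi}{1-r\xi}\le1$. So again $\Psi'\ge\rho$.

In either case $B=\sum_{k\ge0}B_k\xi^k$ satisfies $\int\mathrm{Im}(\bar B\,dB)=2\pi\sum k|B_k|^2\ge0$. Write $F=H+iJ$. Since $H(\pm1)=0$,

$$\int\rho(H^2+J^2)\le\int\Psi'|F|^2\le\int\mathrm{Im}(\bar FF')=-2\int JH'\le\int\rho J^2+\int\frac{H'^2}\rho.$$

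This proves the lemma when $|m(H)|_K=0$.

In general, consider the Fourier coefficients of the two functions $U$ that vanished above. Up to sign they equal $(2\omega/\pi)\int HW\,p(s)\cosh ay\,dy$ in the even case and $(2\omega/\pi)\int HW\,p(s)\,dy$ in the odd case. Here $p$ is a Chebyshev polynomial of the second kind, of the corresponding parity and of degree at most $K$. The absolute values of its coefficients sum to at most $3^K$. Expanding in the exponentials $e^{jay}$ bounds each Fourier coefficient by $(3\max(1,1/a))^K|m(H)|_K$.

Divide the two corresponding partial Fourier sums by $W$ and by $W/\cosh ay$, respectively, and let $H_1$ be the sum of the results. Then $|m(H-H_1)|_K=0$. Since $|dy/d\theta|\le1/\omega\le e^a$ and $b\le2/\sigma^2$, both weighted norms of $H_1$ are at most $\frac12\gamma|m(H)|_K$ for a suitable $C$. Apply the first part to $H-H_1$ and use the triangle inequality. ∎

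**Lemma 5.** *Fix $\epsilon\in(0,1)$. Let $\delta\ge\sigma/\sqrt{\log n}$, let $K\le(1-\epsilon)K_n$ be odd, and let $S=O(\log n)$. Suppose that*

$$\|H\|\le S^{-1}\|H'\|+C\gamma\,|m(H)|_K\quad\text{for all real }H\in H_0^1(-1,1).\tag{12}$$

*Then $\sqrt{R_n}\le S^{-\beta}\sqrt{Q_1}+n^{-\epsilon/2+o(1)}$.*

*Proof.* Let $\eta$ be a perturbation and $H(y)=\int_{-1}^y\eta$. Hölder's inequality for the Fourier transforms and the inequality of the means give

$$(\beta+1)\|\eta\|\le\beta S\|H\|+S^{-\beta}\|\eta^{(\beta)}\|.$$

With (12) this yields $\|\eta\|\le S^{-\beta}\|\eta^{(\beta)}\|+CS\gamma|m(H)|_K$.

Put $G_f(x)=\int_{-\infty}^xg_f$, so that $G_\eta=H*k_\sigma$. By (10), Lemma 1 applies to the vector

$$\mathcal Lf=CS\gamma\,\big(G_f(x_j)/k_\sigma(x_j)\big)_{j\text{ odd},\,|j|\le K}.$$

The empirical distribution function of the $X_i$ at $x_j$ is a function of the rounded data. Its variance is at most $n^{-1}\exp(-(|x_j|-1)_+^2/2\sigma^2)$. So we may take

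$$v=CS^2\gamma^2K\sigma^2\,n^{-1}\exp\Big(\frac{K^2\delta^2}{8\sigma^2}+Ka\Big).$$

The condition on $\delta$ means that $1/a\le2\tau$. By (9) and (6),

$$v\le n^{-1+o(1)}\exp\Big(K\log\tau^2+\frac{K^2\delta^2}{8\sigma^2}\Big)\le n^{-\epsilon+o(1)}.\qquad∎$$

*Proof of Theorem 2.* We begin with the upper bound. If $\delta<\sigma/\sqrt{\log n}$, we merge bins, replacing $\delta$ by an odd multiple between $\sigma/\sqrt{\log n}$ and $3\sigma/\sqrt{\log n}$. Both before and after merging, $T_n\sim\log n/\log\tau^2$. So we may assume that $\delta\ge\sigma/\sqrt{\log n}$.

Let $K$ be the largest odd integer not exceeding $(1-\epsilon)K_n$, and put $S=b+(K+2-M)\omega$. This quantity is $O(\log n)$ and bounded away from zero. Since $\rho\ge S$, Lemma 4 gives (12). By (9), $S\ge(1-\epsilon-o(1))T_n$. Lemma 5 now gives $\limsup T_n^{2\beta}R_n\le Q_1$.

For the lower bound we construct a wave packet at the origin that leaves the probabilities of the central bins unchanged. Let $K$ be the smallest odd integer above $(1+\epsilon)K_n$, and put

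$$S=b+K\omega,\qquad\alpha=a\coth a\in[1,1+a],\qquad\ell=(S\alpha)^{-1/2}.$$

By Assumption B (ii) and (9), $S/\alpha\to\infty$. Hence $S\ell\to\infty$ and $\alpha\ell\to0$. Define

$$q=\frac{\tan\theta}\omega,\qquad B=(1-iq/\ell)^{-2\beta-4},\qquad\Psi=(K+2)\theta+\Gamma,\qquad F=e^{i\Psi}B.$$

Let $H=\mathrm{Re}\,F$ on $(-1,1)$ and $H=0$ elsewhere.

Since $-i\tan\theta=(1-\xi)/(1+\xi)$, the function $B$ is analytic in $\xi=e^{2i\theta}$ on the closed unit disc and has real Taylor coefficients. Therefore $HW=\mathrm{Re}\,(e^{i(K+2)\theta}e^EB)$ is a series in $\cos j\theta$ with odd $j\ge K+2$. As in the proof of Lemma 4, it follows that $|m(H)|_K=0$.

Next we bound the derivatives of $H$. In $D$ we have

$$\theta'^2=\omega^2(1+\alpha^2q^2),\qquad q'=(1+\omega^2q^2)\,\theta'/\omega.$$

Put $\Lambda=1+|q|/\ell$. Then $|\theta'|\le\omega\Lambda$ and $|q'|\le\Lambda^3$. So $\Lambda^{-2}$ has Lipschitz constant $2/\ell$ along segments in $D$, and it tends to zero at $\pm1$.

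Since $S\ell\to\infty$, the disc with centre $y\in(-1,1)$ and radius $1/(S\Lambda(y)^2)$ therefore lies in $D$. On this disc $\Lambda(z)/\Lambda(y)\to1$ and $|q(z)-q(y)|/\ell=o(\Lambda(y))$, so that $B(z)/B(y)\to1$, all uniformly in $y$. By Lemma 3, $\mathrm{Im}\,\Psi$ is uniformly bounded on these discs. Cauchy's estimate gives

$$|F^{(j)}(y)|\le CS^j\Lambda(y)^{2j-2\beta-4},\qquad0\le j\le\beta+1.\tag{13}$$

In particular $H\in C^{\beta+1}(\mathbb R)$.

On $(-1,1)$ we have $q'\ge1$, so $\Lambda(y)\ge1+|y|/\ell$. For $y\ge1/2$ we have $q'\le15\alpha q^3$, which implies $q^{-2}\le30\alpha(1-y)$. Hence $\Lambda^{-2}\le C(1-y^2)$ on $(-1,1)$, and (13) gives $|H'|\le CSf_*$.

Now fix $C'$ and let $|z|\le C'\ell$. Uniformly there, $(q(z)-z)/\ell\to0$ and $\theta'(z)/\omega\to1$. By Lemma 3 and $M=o(K)$,

$$\mathrm{Im}\,\Psi(z)=(1+o(1))\,S\,\mathrm{Im}\,z.$$

For real $y=O(\ell)$, the analytic function $\Psi(y+z/S)-\Psi(y)-z$ vanishes at $z=0$, and its imaginary part tends to zero locally uniformly. So the function itself does, and $F(y+z/S)/F(y)\to e^{iz}$. Thus $\Psi'(y)\sim S$ and $F^{(j)}(y)\sim(iS)^jF(y)$, uniformly for $y=O(\ell)$.

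Substitute $y=\ell x$ in $\|H^{(j)}\|^2$. Large $|x|$ are controlled by (13). On bounded sets $B(\ell x)\to(1-ix)^{-2\beta-4}$ uniformly, and the term containing $e^{2i\Psi}$ averages out because $\Psi'\sim S$ and $S\ell\to\infty$. We obtain

$$\|H^{(j)}\|^2\sim\tfrac12S^{2j}\ell\int(1+x^2)^{-2\beta-4}\,dx,\qquad1\le j\le\beta+1.$$

Consequently $\eta=S^{-\beta}H'/\|H'\|$ is a perturbation with $\|\eta^{(\beta)}\|\to1$ and $|\eta|\le C(S\ell)^{-1/2}f_*$.

It remains to bound $\chi^2(\eta)$. By (10), $p_l(\eta)=0$ for the $K$ bins in $[-x_K,x_K]$. So the function

$$\mu(x)=\frac{g_\eta(x)}{k_\sigma(x)}=\int\eta(y)W(y)e^{xy/\sigma^2}\,dy$$

has $K$ distinct zeros in this interval. Also $|\mu^{(K)}(x)|\le\sigma^{-2K}e^{|x|/\sigma^2}$. The remainder formula for Lagrange interpolation gives

$$|\mu(x)|\le\Big(\frac{2e|x|}{\sigma^2K}\Big)^Ke^{|x|/\sigma^2},\qquad|x|\ge x_K.$$

Since $g_{f_*}(x)\ge k_\sigma(|x|+1)$, we find, with $Z$ standard normal,

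$$\chi^2(\eta)\le e^{1/(2\sigma^2)}\,\mathrm E\Big[\Big(\frac{4e^2Z^2}{\sigma^2K^2}\Big)^Ke^{3|Z|/\sigma};\ |Z|>\frac{K\delta}{2\sigma}\Big].$$

For fixed $\lambda\in(0,1/4)$ we use $(Z^2/K)^K\le\lambda^{-K}e^{\lambda Z^2}$ and $3|Z|/\sigma\le\lambda Z^2+9/(4\lambda\sigma^2)$. With (9), this gives

$$\log\chi^2(\eta)\le-K\log(\sigma^2K)-(1-4\lambda)\frac{K^2\delta^2}{8\sigma^2}+o(\log n).$$

Moreover, $K\log(\sigma^2K)-K\log\tau^2=K\log(K/\log n)=o(\log n)$. By (6),

$$\chi^2(\eta)\le n^{-(1-4\lambda)(1+\epsilon)+o(1)},$$

which is $o(1/n)$ for small $\lambda$. Lemma 2 gives $R_n\ge(Q_1-o(1))S^{-2\beta}$. Since $S\le(1+\epsilon+o(1))T_n$ and $\epsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.* Suppose first that $\liminf\sigma^2\log\log n\ge\delta$. Then $\tau\to\infty$. Along subsequences on which $a$ is bounded, $T_n\to\infty$ and Theorem 2 applies. So we may assume that $a\to\infty$.

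Let $K$ be the largest odd integer not exceeding $K_n/2$. Then $\log K\sim\frac12\log\log n\ge(1-o(1))a$. Fix $r\in(0,1/3)$. The weight in Lemma 4 satisfies $\rho\ge\pi/\delta$ everywhere, and

$$\rho(y)\ge\tfrac12Ka\,e^{-a(1-r)}\to\infty\qquad\text{for }|y|\ge r.$$

Hence $\|H1_{\{|y|\ge r\}}\|\le o(1)\|H'\|+\gamma|m(H)|_K$. Translation by $2r$ shows that

$$\|H1_{[-r,r]}\|\le\|H1_{[r,3r]}\|+2r\|H'\|.$$

So (12) holds with $S=1/(3r)$, and Lemma 5 gives $\limsup R_n\le Q_1(3r)^{2\beta}$. Since $r$ is arbitrary, $R_n\to0$.

Conversely, suppose that $\sigma^2\log\log n\le c\delta$ along a subsequence, where $0<c<1$. Then $a\to\infty$ and $\tau\le e^{ca}$. We keep the notation $W$, $s$, $\theta$ and $m_j$, whose definitions do not require $\tau\to\infty$. Fix $0<y_0<\min(1-c,\delta/2)$, and take an odd $K\sim e^{a(1-y_0)}$. Then $x_K>1+2\tau$.

Let $H_0\ne0$ be a fixed smooth even function supported in $[-y_0/4,y_0/4]$. We shall make it invisible to the central bins by a small correction. As a function of $\theta$, $U_0=H_0W$ is uniformly bounded and supported in $|\theta|\le\theta_0$, where $K\theta_0\le Ce^{-3ay_0/4}$.

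Let $\psi$ be smooth, even, compactly supported and equal to one on $[-2,2]$. With $p=\beta+2$, put

$$P(\theta)=\frac1\pi\sum_{j\text{ odd}}\psi(j/K)e^{ij\theta},\qquad U_1(\theta)=\cos^{2p}\theta\int_{-\pi/2}^{\pi/2}P(\theta-t)\,\frac{U_0(t)}{\cos^{2p}t}\,dt.$$

The functions $e^{ij\theta}$ with $j$ odd form an orthogonal basis on $[-\pi/2,\pi/2]$. In this basis the even function $U_0-U_1$ contains only frequencies $|j|>2K-2p\ge K$. As in the proof of Lemma 4, the function $H=H_0-U_1/W$ therefore satisfies $|m(H)|_K=0$.

By Poisson summation, for any fixed $N$ the $j$th derivative of the integral in $U_1$ is at most $CK^{j+1}\theta_0(1+K|\theta|)^{-N}$ in modulus. For $j\ge1$ we also have

$$|\theta^{(j)}(y)|\le\frac{Ca^je^{a(|y|-1)}}{\cos^{2j-1}\theta},\qquad Ke^{a(|y|-1)}\le Ce^{a(|y|-y_0)_+}\le C(1+K|\theta|).$$

Finally, $1/W=e^{ay^2/\delta}$. For $0\le j\le\beta+1$ the chain rule gives

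$$\Big|\frac{d^j}{dy^j}\frac{U_1}{W}\Big|\le Ca^j\cos^{2p-2j}\theta\,\exp\Big(a\Big[-\frac{3y_0}4+\frac{y^2}\delta-(N-j)(|y|-y_0)_+\Big]\Big).$$

Take $N\ge\beta+1+2/\delta$. Then the expression in square brackets is at most $-3y_0/4+y_0^2/\delta\le-y_0/4$. Moreover, $\cos^2\theta\le Ca(1-y^2)$. It follows that $H$, extended by zero, converges to $H_0$ in $C^{\beta+1}(\mathbb R)$, and that $|H'|\le Cf_*$.

For a small fixed $c'>0$, the perturbation $\eta=c'H'$ therefore satisfies the first two conditions of Lemma 2. It satisfies the third by (10) and (8). Hence $\liminf R_n\ge Q_1c'^2\|H_0'\|^2>0$ along the subsequence. ∎
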